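# On the Exact Cost of Three ERM Calls at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider realizable PAC learners that see only labels and predictions, call an arbitrary ERM on $k$ adaptively chosen subsamples, and combine the answers pointwise. For fixed VC dimension $d\ge 15$, as $\varepsilon\to0$ and then $\delta\to0$, we show that the best sample complexity is $(1+1/e+o(1))\log(1/\delta)/\varepsilon$ for $k=3$ and $(1+o(1))\log(1/\delta)/\varepsilon$ for $k\ge4$. In this model three calls give the optimal order [Raw26], but the optimal constant takes exactly four.

## 1 Preliminaries, Notation, Learning with $k$ Calls

### 1.1 Basic Notation

The domain $\mathcal X$ is a standard Borel space with a probability measure $P$, and classifiers are subsets of $\mathcal X$. A set *avoids* a sample if it contains none of its points. Logarithms are natural. We omit the routine measurability conditions on suprema over a class, which are automatic for countable classes.

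### 1.2 Realizability

The points $X_1,\dots,X_n$ are drawn independently from $P$ and labeled by a target $f^\star\in\mathcal H$. The error of a classifier $h$ is $P(h\Delta f^\star)$. Passing from hypotheses to their error regions preserves the VC dimension [Raw26, Lemma 1.1]. In section 2 we therefore describe hypotheses by their error regions. Then $\varnothing\in\mathcal H$, and a hypothesis is consistent with a sample exactly when it avoids it.

### 1.3 Consistent Selectors and $k$-Call Learners

A *selector*, or ERM, is a deterministic map $A$ that sends each realizable labeled sequence to a consistent member of $\mathcal H$. An *instance* is a tuple $(\mathcal H,f^\star,P,A)$.

A *$k$-call learner* is shown the $n$ labels and refers to the sample points by index. For $j=1,\dots,k$ it chooses a sequence $I_j$ of indices, in any order and possibly with repetitions. The selector is run on the corresponding examples, which form the $j$th *query*. The learner is then shown the predictions of the resulting hypothesis on all $n$ points. Finally it chooses $\Phi:\{0,1\}^k\to\{0,1\}$ and outputs $\Phi$ applied pointwise to the $k$ hypotheses. Every choice may be randomized and may depend on everything seen so far. We write $\mathrm{err}$ for the error of the output.

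Majority-of-Three [AAHLZ24] and the nested vote of three ERMs in [Sim15] are three-call learners. So are rules that train on the mistakes or disagreements of earlier hypotheses, as in [Sch90], and rules that select among three hypotheses by validation.

Let $n_k(d,\varepsilon,\delta)$ be the least $n$ for which some $k$-call learner has $\Pr[\mathrm{err}\ge\varepsilon]\le\delta$ on every instance with $\mathrm{VC}(\mathcal H)\le d$.

### 1.4 Confidence Exponents

Rawal [Raw26] proved the conjecture of [AAHLZ24] that Majority-of-Three is optimal up to a universal constant; a shorter proof appears in [RZ26]. Hence $n_3=O((d+\log(1/\delta))/\varepsilon)$. We determine how far the constant in front of $\log(1/\delta)$ can be lowered by any redesign of the three calls.

**Theorem 1.1.** *Fix $d\ge15$. Then*
$$\lim_{\delta\to0}\lim_{\varepsilon\to0}\frac{\varepsilon\, n_k(d,\varepsilon,\delta)}{\log(1/\delta)}=\begin{cases}\infty,&k=1,2,\\ 1+1/e,&k=3,\\ 1,&k\ge4,\end{cases}$$
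*where the inner limit may be read as either $\liminf$ or $\limsup$. The upper bounds hold for every fixed $d\ge1$.*

The constant $1$ cannot be improved by any learner, whether or not it uses a selector. Since $d$ is fixed, the theorem says nothing about the constant in front of $d$.

The closest earlier lower bound is in [AAHLZ24]. It shows that one particular three-call rule, the nested vote, loses a doubly logarithmic factor. Lower bounds on the number of oracle calls are also known for robust learning [Mon26]. We know of no earlier result that separates all three-call learners from unrestricted learners.

Theorem 1.1 follows from two tail estimates. Put $\gamma_\star\doteq e/(e+1)$.

**Theorem 1.2.** *For every $\eta\in(0,1/10)$ there is $c>0$ with the following property. Let $\lambda\ge1$ and $n\ge n_0(\eta,\lambda)$. Every three-call learner has an instance with $\mathrm{VC}(\mathcal H)\le15$ on which*
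$$\Pr[\mathrm{err}\ge\lambda/n]\ge c\,e^{-(\gamma_\star+10\eta)\lambda}.$$
*For two-call learners the right-hand side may be replaced by $1/10$.*

**Theorem 1.3.** *Let $k=3$ and $0<\gamma<\gamma_\star$, or let $k=4$ and $0<\gamma<1$. There is a $k$-call learner which, given a $\mathrm{Poisson}(m)$ number of examples, satisfies*
$$\Pr[\mathrm{err}\ge\lambda/m]\le e^{-\gamma\lambda}$$
*for all $m>0$, all instances with $\mathrm{VC}(\mathcal H)\le d$, and all $\lambda\ge\lambda_0(d,\gamma)$. For $k=3$ its output is the majority vote of the three hypotheses.*

**Proposition 1.4.** *Theorems 1.2 and 1.3 imply theorem 1.1.*

*Proof.* For the upper bounds, take $m=\log(2/\delta)/(\gamma\varepsilon)$ and $n=\lceil(1+\eta)m\rceil$. Draw $N\sim\mathrm{Poisson}(m)$ and use the first $N$ examples. For small $\delta$, theorem 1.3 bounds the failure probability by $\delta/2+\Pr[N>n]$. The last term vanishes as $\varepsilon\to0$. Now let $\eta\to0$ and let $\gamma$ tend to its supremum.

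For the lower bounds, note that a learner may ignore extra examples. For $k=3$, define $\lambda$ by $ce^{-(\gamma_\star+10\eta)\lambda}=2\delta$ and apply theorem 1.2 with $n=\lfloor\lambda/\varepsilon\rfloor$. This gives $\liminf_{\varepsilon\to0}\varepsilon n_3\ge\lambda$, and $1/\gamma_\star=1+1/e$. For $k\le2$ and $\delta<1/10$, the same argument works with every $\lambda$.

The lower bound $1$ is the classical two-point argument [BEHW89]. Take two targets that differ only at a point of mass $\varepsilon$. If that point is not sampled, the output has the same law under both targets. Hence $\delta\ge(1-\varepsilon)^n/2$. □

## 2 Main Results

We prove theorem 1.2 first and then theorem 1.3. The following picture explains the constant, although the proofs do not rely on it.

A call on $sn$ points can return an unsampled cell of mass $w/n$ if it has about $e^{sw}$ cells to choose from. Suppose the learner shuffles the mistakes of this hypothesis into a second query of size $sn$, so that the cell is oversampled by a factor $y>1$. Any other cell looks equally crowded with probability about $e^{-sw(y\log y-y+1)}$. So the second call can locate the first cell, and err inside it, precisely when $y>e$. The learner can therefore test the common error of these two calls on at most $esn$ points. The common error of the two largest queries is tested on at most $(1-s)n$ points. Balancing the two gives $\gamma_\star$.

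### The Lower Bound

Let $P$ be uniform on $\{0,1\}\times[0,1)^4$, with coordinates $(y,u_1,u_2,u_3,z)$, and let the label be $y$. The error regions are
$$\{u_j\in J\}\cup\{z\in K\},\qquad j\in[3],$$
where $J$ and $K$ are intervals, possibly empty. On $16$ points there are at most $3\cdot137^2<2^{16}$ traces, so the VC dimension is at most $15$. We say that the learner *fails* if $\mathrm{err}\ge\lambda/n$.

We may assume that the learner never submits the same index sequence twice. The answer to a repeated query is already known, so it can be replaced by an unused query whose answer is ignored. This lets us use a different selector for each call.

**Lemma 2.1.** *Let $k\le 3$, and suppose the learner fails with probability $\pi$ when its $j$th call is answered by a selector $A_j$. Then it fails with probability at least $0.95\cdot3^{-k}\pi$ against some single selector.*

*Proof.* Round all coordinates of a query to $\ell$ binary digits. Give each of the countably many rounded queries an independent uniform color in $[3]$, and answer queries of color $j$ with $A_j$.

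In the run with $A_1,\dots,A_k$, the rounded queries are distinct with probability tending to $1$ as $\ell\to\infty$. Given such a run, with probability $3^{-k}$ the $j$th query has color $j$ for every $j$. In that case the single selector reproduces the run. Averaging over colorings proves the claim. □

We choose parameters in the order $\eta,\lambda,M,G,n$, with each of $M,G,n$ sufficiently large in terms of its predecessors and $M$ a multiple of $\lambda$.

We use one elementary fact several times. The events that disjoint sets avoid a family of independent points are pairwise negatively correlated. So, by Chebyshev's inequality, if each of $N$ disjoint sets avoids the points with probability $\pi$, then
$$\Pr[\text{none of the sets avoids the points}]\le\frac1{N\pi}.\tag{1}$$

All our selectors have the following form. First, $A_j$ uses only the $z$-coordinates of its query to choose an interval $K_j$ of length at most $M/n$ that avoids them. Next, it finds the first interval $[\ell G/n,(\ell+1)G/n)\subseteq[0,1)$ that avoids the $u_j$-coordinates of the query. It lets $J_j$ be the initial part of this interval for which
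$$h_j\doteq\{u_j\in J_j\}\cup\{z\in K_j\}\quad\text{has mass exactly }G/n.$$

If there is no such interval, $A_j$ returns $\varnothing$. By eq. (1), applied to the whole sample, this has probability $o(1)$ as $n\to\infty$. In the analysis we pretend that $A_j$ then takes $\ell=0$ and reports no mistakes on its own query. This changes all probabilities by $o(1)$, which is harmless because the bounds below do not depend on $n$.

The intervals $J_j$ serve two purposes. They hide the choice of $K_j$ from the learner, and they force it to take a majority vote.

**Lemma 2.2.** *Against such selectors a two-call learner fails. A three-call learner fails whenever $|K_i\cap K_j|\ge\lambda/n$ for some $i\ne j$.*

*Proof.* We have $G/(2n)\le|J_j|\le G/n$. So for each label and each $j$, the points with that label on which only hypothesis $j$ errs have mass at least $G/(6n)\ge\lambda/n$. The same holds for the points with that label on which no hypothesis errs.

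With two calls, the prediction pattern $(1,0)$ thus occurs with both labels on sets of mass at least $\lambda/n$. With three calls, the eight sets just described realize all eight patterns, and on each set the majority is correct. So the learner fails unless $\Phi=\mathrm{Maj}$, in which case it errs on $h_i\cap h_j$. □

From now on we regard $I_j$ as a set, and we let $E_j$ be the set of indices on which hypothesis $j$ errs. Define
$$s_j\doteq|I_j|/n,\qquad a_{ij}\doteq|I_j\cap E_i|/G\quad(i<j).$$

The *baseline experiment* is the one in which every $K_j$ is empty. There, given the past, $E_j$ contains each index outside $I_j$ independently with probability $G/n$. By Chebyshev's inequality, with probability at least $1/2$ we have $a_{ij}\le1-s_i+\eta$ for all $i<j$. Partition $[0,2]^6$ into boxes of side at most $\eta$. By pigeonhole there are deterministic numbers
$$\sigma_j\in[0,1],\qquad 0\le\alpha_{ij}\le1-\sigma_i+\eta,\tag{2}$$
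such that, with probability at least $c_0\doteq(\eta/3)^6/2$, we have $|s_j-\sigma_j|\le\eta$ and $|a_{ij}-\alpha_{ij}|\le\eta$ for all indices.

Now fix $i<j$, a number $w\le M$, and $N$ disjoint intervals of length $w/n$, called *cells*. Let $K_i$ be the first cell that avoids query $i$, or $\varnothing$ if there is none. The selector other than $A_i$ and $A_j$ uses $K=\varnothing$. Let $\mathcal T$ be the learner's view up to and including its choice of $I_j$.

The set $I_i$ is chosen independently of the coordinates $u_i$ and $z$. Moreover, $h_i$ has mass $G/n$ whatever the points of query $i$ are. This has two consequences.

* The view $\mathcal T$ has its baseline law. Given $\mathcal T$, the $z$-coordinates indexed by $I_i$ are independent and uniform.
* Given $\mathcal T$ and those coordinates, with $K_i\neq\varnothing$, the remaining $z$-coordinates are independent. One indexed by $E_i$ lies in $K_i$ with probability $w/G$, and the others never do. Each is uniform on $K_i$ or on its complement, as the case may be.

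Call $\mathcal T$ *typical* if $s_i,s_j,a_{ij}$ are within $\eta$ of $\sigma_i,\sigma_j,\alpha_{ij}$. This has probability at least $c_0$, and it implies $a_{ij}\le 2$. We give two ways of choosing $K_j$. In the first, the two calls choose the same cell by chance.

**Lemma 2.3.** *For every $i<j$ there are selectors such that, given any typical $\mathcal T$,*
$$\Pr\big[|K_i\cap K_j|\ge\lambda/n\big]\ge\tfrac1{32}\exp\big(-(\alpha_{ij}+\sigma_i-\min\{\sigma_i,\sigma_j\}+3\eta)\lambda\big).$$

*Proof.* Put $\sigma=\min\{\sigma_i,\sigma_j\}$, $w=\lambda$ and $N=\lceil e^{(\sigma-\eta)\lambda}/4\rceil$. Let $K_j$ be the first cell that avoids query $j$, if there is one.

Fix a cell $K$. Consider the event that $K$ avoids both queries and that every earlier cell is hit by both. This event implies $K_i=K_j=K$, and its probability is
$$(1-\lambda/n)^{s_in}\,(1-\lambda/G)^{a_{ij}G}\,\pi_K.$$
Here $\pi_K$ is the probability that both queries hit every earlier cell when the coordinates indexed by $I_i\cup I_j$ are independent and uniform outside $K$. A union bound gives $\pi_K\ge1-2(N-1)e^{-(\sigma-\eta)\lambda}\ge1/2$. The displayed probability is therefore at least $\frac18e^{-(\sigma_i+\alpha_{ij}+2\eta)\lambda}$. Summing over the $N$ cells finishes the proof. □

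In the second, the later call finds the cell of the earlier one because the learner has oversampled it. It then errs on an unsampled subinterval of that cell. This last step is borrowed from the lower bound for the nested vote in [AAHLZ24].

**Lemma 2.4.** *Suppose that $\alpha_{ij}>\sigma_i+(e-1)\sigma_j+7\eta$ for some $i<j$. Then there are selectors such that, given any typical $\mathcal T$, we have $|K_i\cap K_j|\ge\lambda/n$ with probability at least $1/2$.*

*Proof.* Put $w=M$ and $N=\lceil e^{(\sigma_i+2\eta)M}\rceil$, and cut each cell into $M/\lambda$ equal pieces. Call a cell *crowded* if it contains at least $(\alpha_{ij}-2\eta)M$ distinct points of query $j$. Let $K_j$ be the first piece of the first crowded cell that avoids query $j$, if there is one. There are four ways in which $K_j$ can fail to be a piece of $K_i$.

First, $K_i$ may be empty. By eq. (1), this has probability at most $2e^{-\eta M}$.

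Second, $K_i$ may not be crowded. Its count is $\mathrm{Bin}(a_{ij}G,M/G)$, so this has probability at most $2/(\eta^2M)$.

Third, query $j$ may hit every piece of $K_i$. Each piece avoids the query with probability $(1-\lambda/G)^{a_{ij}G}\ge e^{-2\lambda}/2$. By eq. (1), this case has probability at most $2\lambda e^{2\lambda}/M$.

Fourth, another cell may be crowded. Let $Y$ be the count of a fixed cell $K$. Given the coordinates indexed by $I_i$, and provided $K\ne K_i$, each remaining coordinate lies in $K$ with probability at most $M/(n-M)$. Integrating first over $I_j\setminus I_i$ and then over $I_i$ gives
$$\mathbb E\big[e^Y\mathbb 1\{K\ne K_i\}\big]\le\exp\Big((e-1)s_j\frac{Mn}{n-M}\Big)\le e^{((e-1)\sigma_j+2\eta)M}.$$
By Markov's inequality and a union bound, this case has probability at most
$$2\exp\big((\sigma_i+(e-1)\sigma_j-\alpha_{ij}+6\eta)M\big)\le2e^{-\eta M}.$$
For large $M$ the four bounds sum to less than $1/2$. □

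*Proof of theorem 1.2.* The claim for two calls follows from lemmas 2.1 and 2.2. For three calls, the same lemmas show that it suffices to make some $K_i\cap K_j$ large with the stated probability. If lemma 2.4 applies, we are done. Otherwise
$$\alpha_{ij}\le\sigma_i+(e-1)\sigma_j+7\eta\qquad\text{for all }i<j.$$

Let $\sigma$ be the median of $\sigma_1,\sigma_2,\sigma_3$, and put $\kappa_{ij}\doteq\alpha_{ij}+\sigma_i-\min\{\sigma_i,\sigma_j\}$. For the pair with the two largest values, eq. (2) gives $\kappa_{ij}\le1-\sigma+\eta$. For the pair with the two smallest values,
$$\kappa_{ij}\le\sigma_i+(e-2)\sigma_j+\max\{\sigma_i,\sigma_j\}+7\eta\le e\sigma+7\eta.$$
Since $\min\{1-\sigma,e\sigma\}\le\gamma_\star$, lemma 2.3 applied to one of these pairs completes the proof. □

If the three queries are fixed in advance, we may take $\sigma_j=|I_j|/n$ and $\alpha_{ij}=|I_j\setminus I_i|/n\le\sigma_j$. The same computation then gives the exponent $1/2$ in place of $\gamma_\star$. So a three-call learner that approaches $\gamma_\star$ has to be adaptive.

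### Poisson Samples and Cores

We turn to theorem 1.3. Put $\mu\doteq mP$. A *sample of rate $s$* is a Poisson process with intensity $s\mu$. We write $+$ for superposition and $\Pi|_R$ for the restriction of $\Pi$ to $R$.

The learner splits its data at random into independent blocks whose rates sum to $1$. It submits each query in uniformly random order. So $h_j$ is a function of the unordered $j$th query and an independent seed $\omega_j$.

Constants $C,c>0$ may depend on $d$ and on the rates, but not on $m$, $\lambda$ or the instance, and $\lambda$ is always sufficiently large. An event is *negligible* if its probability is at most $Ce^{-c\lambda^2}$.

We use the Mecke formula [LP17, Theorem 4.4]. For a Poisson process $\Pi$ with finite intensity $\nu$, a function $g\ge0$ and $j\ge0$,
$$\mathbb E\sum_{X\subseteq\Pi,\ |X|=j}g(X,\Pi-X)=\frac1{j!}\int\mathbb E\,g(x_1+\dots+x_j,\Pi)\,d\nu^j,$$
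where coinciding points of $\Pi$ are treated as distinct.

For a deterministic set $Q$, to be chosen later, let
$$\mathcal U\doteq\{(h\cup h')\setminus(h''\setminus Q)\mid h,h',h''\in\mathcal H\}.$$
This class contains $\mathcal H$ and all unions of two members of $\mathcal H$. By Sauer's lemma its VC dimension is at most some $d'=O(d)$, whatever $Q$ is. Define
$$\Psi_s(\Pi,R)\doteq\sup\big\{e^{s\mu(u\cap R)}\mid u\in\mathcal U,\ u\cap R\text{ avoids }\Pi\big\}.$$
This quantity depends on $\Pi$ only through $\Pi|_R$. The next lemma replaces the avoidance estimate [Raw26, Lemma 2.3] by one that loses no constant in the exponent.

**Lemma 2.5.** *If $\Pi$ has rate $s\le1$ and $R$ is fixed, then $\mathbb E\Psi_s(\Pi,R)\le(1+\mu(R))^{d'}$.*

*Proof.* Let $u(\Pi)\in\mathcal U$ be any choice for which $u(\Pi)\cap R$ avoids $\Pi$. By the Mecke formula,
$$\mathbb Ee^{s\mu(u(\Pi)\cap R)}=\mathbb E\,\#\{X\subseteq\Pi\mid X\subseteq u(\Pi-X)\cap R\}.$$
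Each $X$ counted on the right is the trace of $u(\Pi-X)$ on $\Pi|_R$. By Sauer's lemma, the expected number of traces is at most $\sum_{j\le d'}(s\mu(R))^j/j!\le(1+\mu(R))^{d'}$. □

We also need a version of the level set estimate [Raw26, Lemma 2.4], which extends an argument of [AAHLZ24]. As there, conditioning on an event costs only the logarithm of its inverse probability.

**Lemma 2.6.** *Let $h$ be a random member of $\mathcal H$ that avoids a sample of rate $s$, and let $U$ be an event of probability $e^{-r}$. Put $\varphi(x)\doteq\Pr[x\in h\mid U]$ and $L_v\doteq\{\varphi\ge e^{-v}\}$. For $v\ge0$ and $\theta>0$,*
$$\mu(L_v)\le C(1+r+v)e^v,\qquad\int_{L_v^c}\varphi^{1+\theta}d\mu\le C_\theta(1+r)e^{-\theta v/2}.$$
*If $r=0$, then also $\int\varphi^2d\mu\le C$ and $\Pr[\mu(h\cap L_v)>\Lambda]\le e^{C(1+v)-s\Lambda}$.*

*Proof.* Put $I(v)=\int_{L_v}\varphi\,d\mu=\mathbb E[\mu(h\cap L_v)\mid U]$, so that $\mu(L_v)\le e^vI(v)$. Jensen's inequality and lemma 2.5 give $e^{sI(v)}\le e^r(1+e^vI(v))^{d'}$. Hence $I(v)\le C(1+r+v)$, which proves the first bound.

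The second bound follows from
$$\int_{L_v^c}\varphi^{1+\theta}d\mu\le\sum_{j\ge0}e^{-\theta(v+j)}I(v+j+1).$$
Taking $v=0$ bounds $\int\varphi^2d\mu$. The last claim follows from lemma 2.5 and Markov's inequality. □

In both of our learners, call $j$ has a *private block* $N_j$ of a small rate $\xi$, which occurs in no other query. Let $\varphi_j(x)$ be the probability that $x\in h_j$ when only $N_j$ and $\omega_j$ are resampled. Thus $\varphi_j$ is determined by the rest of query $j$. The *core* of $h_j$ is
$$R_j\doteq h_j\cap\{\varphi_j\ge e^{-\lambda^2}\}$$
if this set has $\mu$-mass at most $\lambda^3$, and $R_j\doteq\varnothing$ otherwise. By lemma 2.6, the second case is negligible.

**Lemma 2.7.** *Suppose that neither of the queries $i,j$ depends on the private block or the seed of the other call. Then $\mu((h_i\cap h_j)\setminus(R_i\cap R_j))\le1$ outside a negligible event.*

*Proof.* Condition on all other blocks and seeds. Then $h_i$ and $h_j$ are independent, with inclusion probabilities $\varphi_i$ and $\varphi_j$. By Cauchy–Schwarz and lemma 2.6, the expected mass of $h_i\cap h_j\cap\{\varphi_i<e^{-\lambda^2}\}$ is
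$$\int_{\{\varphi_i<e^{-\lambda^2}\}}\varphi_i\varphi_j\,d\mu\le Ce^{-\lambda^2/4}.$$
The same holds with $i$ and $j$ exchanged. Apply Markov's inequality. □

### Four Calls

Choose $\xi>0$ with $\beta\doteq1-4\xi>\gamma$. Split the data into private blocks $N_1,\dots,N_4$ and a block $B$ of rate $\beta$, and let
$$h_1=A(N_1),\quad h_2=A(N_2),\quad h_3=A(N_3+B|_{h_1\cap h_2}),\quad h_4=A(N_4+B).$$
The learner follows the fourth hypothesis unless the other three all disagree with it.

*Proof of theorem 1.3 for $k=4$.* The error region is
$$\mathcal E=(h_1\cap h_2\cap h_3)\cup\big(h_4\cap(h_1\cup h_2\cup h_3)\big).$$
Put $O=h_1\cap h_2$ and $R=(R_1\cup R_2\cup R_3)\setminus O$. Apply lemma 2.7 to the pairs $(1,2)$, $(1,4)$, $(2,4)$ and $(3,4)$. Outside a negligible event, $\mu(O)\le\lambda^3+1$ and
$$\mu(\mathcal E)\le\mu\big((h_3\cup h_4)\cap O\big)+\mu(h_4\cap R)+3.$$
Both sets on the right avoid $B$, so $e^{\beta(\mu(\mathcal E)-3)}\le\Psi_\beta(B,O)\Psi_\beta(B,R)$.

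Condition on the private blocks and the seeds, which fixes $O$. The set $R$ is then determined by $B|_O$ and is disjoint from $O$. If $\mu(O)\le\lambda^3+1$, two applications of lemma 2.5 bound the expectation of the product by $\lambda^C$. Therefore
$$\Pr[\mu(\mathcal E)\ge\lambda]\le\lambda^Ce^{-\beta\lambda}+Ce^{-c\lambda^2}\le e^{-\gamma\lambda}.\qquad\square$$

### Three Calls

Since $\gamma<\gamma_\star$, we can choose $s,t,\xi>0$ with
$$2s+t+4\xi=1,\qquad t<(e-1)s,\qquad\beta\doteq s+t>\gamma.$$
Split the data into blocks $B_1,B_2$ of rate $s$, a block $B_3$ of rate $t$, and blocks $N_0,\dots,N_3$ of rate $\xi$. Let
$$h_1=A(B_1+N_1),\qquad T\doteq B_2+B_3|_{h_1},$$
$$h_2=A(T+N_0+N_2),\qquad h_3=A(B_1+B_2+B_3+N_3).$$
The learner outputs the majority vote, whose error region we denote by $\mathcal E_{\mathrm{Maj}}$. Write $S\doteq(B_1,N_1,\omega_1)$ for the data that determine $h_1$.

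Lemma 2.7 does not cover the pair $(1,2)$, because $T$ carries information about $h_1$. We must show that the second call cannot use this information to find $h_1$, and that it cannot use it to find other sets that avoid $B_1$.

We begin with a smoothing estimate, whose case $p=2$ is standard. For a function $f$ of a point configuration, put $\nabla_xf(\zeta)\doteq f(\zeta+x)-f(\zeta)$.

**Lemma 2.8.** *Let $\Pi$ have rate $\Delta$, let $g$ be bounded, and put $f(\zeta)=\mathbb Eg(\zeta+\Pi)$. For every $\zeta$ and $p\ge2$,*
$$\Delta\int|\nabla_xf(\zeta)|^pd\mu(x)\le2^p\,\mathbb E|g(\zeta+\Pi)|^p.$$
*For $p=2$ this also holds when $g$ takes values in a separable Hilbert space.*

*Proof.* For bounded $w$, the Mecke formula gives
$$\Delta\int w(x)\nabla_xf(\zeta)\,d\mu(x)=\mathbb E\Big[g(\zeta+\Pi)\Big(\sum_{x\in\Pi}w(x)-\Delta\int w\,d\mu\Big)\Big].$$
The centered sum has variance $\Delta\int|w|^2d\mu$. By Cauchy–Schwarz, the linear map $g(\zeta+\cdot)\mapsto\nabla f(\zeta)$ has norm at most $1$ from $L^2$ of the law of $\Pi$ to $L^2(\Delta\mu)$. Between the corresponding $L^\infty$ spaces it has norm at most $2$. Riesz–Thorin interpolation proves the scalar claim. For the Hilbert space version, sum over coordinates. □

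A *profile* is a measurable function $\rho:\mathcal X\to[0,t]$. Let $T_{b,\rho}$ denote a configuration which, given $S$, is Poisson with intensity $(b+\rho\mathbb 1_{h_1})\mu$. Thus $T$ is the case $b=s$, $\rho\equiv t$. Write $\|g\|_{p,b}$ for the $L^p$ norm of $g$ under a sample of rate $b$.

The next lemma is where the condition $t<(e-1)s$ enters. What matters is that its two exponents, $a$ and $1/p$, sum to more than $1$.

**Lemma 2.9.** *There are $p\ge2$ and $a\in(1-1/p,1)$, depending only on $s$ and $t$, such that*
$$\mathbb E[\mathbb 1_U\,g(T_{s,\rho})]\le C\Pr[U]^a\|g\|_{p,s}$$
*for every event $U$ determined by $S$, every profile $\rho$, and every bounded $g\ge0$.*

*Proof.* Let $p'$ be the conjugate exponent of $p$, and set
$$\psi_b\doteq\frac b{p'}\Big((1+t/b)^{p'}-1-p't/b\Big).$$
Put $y=1+t/s<e$. As $p\to\infty$, we have $p\psi_s\to s(y\log y-y+1)<s$. Fix $p\ge2$ and $b_0\in(0,s)$ such that $\psi\doteq\max_{b\in[b_0,s]}\psi_b<s/p$. Then fix $a$ with $1-1/p<a<1-\psi/s$, and put $\theta\doteq ap'-1>0$.

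We first treat profiles that vanish outside a set $L$. Let $b\in[b_0,s]$. Given $S$, the density of $T_{b,\rho\mathbb 1_L}$ with respect to a sample of rate $b$ has $p'$th moment
$$\exp\Big(b\int_{h_1\cap L}\big((1+\rho/b)^{p'}-1-p'\rho/b\big)d\mu\Big)\le e^{p'\psi\mu(h_1\cap L)}.$$
Two applications of Hölder's inequality, followed by lemma 2.5, give
$$\mathbb E[\mathbb 1_Ug(T_{b,\rho\mathbb 1_L})]\le\|g\|_{p,b}\,\mathbb E[\mathbb 1_Ue^{\psi\mu(h_1\cap L)}]\le\|g\|_{p,b}\Pr[U]^{1-\psi/s}(1+\mu(L))^{d'}.\tag{3}$$

Let $\Gamma(b)$ be the best constant in the statement of the lemma when the subscript $s$ is replaced by $b$. Taking $L=\mathcal X$ in eq. (3) shows that $\Gamma\le(1+m)^{d'}$ on $[b_0,s]$. We remove the dependence on $m$ by a recursion.

Let $b_0\le b'<b\le s$ and $\Delta=b-b'$, and define $f$ from $g$ as in lemma 2.8. Then $\mathbb E[\mathbb 1_Ug(T_{b,\rho})]=\mathbb E[\mathbb 1_Uf(T_{b',\rho})]$ and $\|f\|_{p,b'}\le\|g\|_{p,b}$. Take $r$, $\varphi$ and $L=L_v$ from lemma 2.6, applied to $h_1$ and $U$.

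Pass from $T_{b',\rho\mathbb 1_L}$ to $T_{b',\rho}$ by inserting the missing points at independent uniform times in $[0,1]$. At time $\tau$ the profile is $\rho_\tau=\rho(\mathbb 1_L+\tau\mathbb 1_{L^c})$. By the Mecke formula, the total change in $\mathbb E[\mathbb 1_Uf]$ is at most
$$\int_0^1\!\int_{L^c}\mathbb E\big[\mathbb 1_U\mathbb 1\{x\in h_1\}|\nabla_xf(T_{b',\rho_\tau})|\big]d\mu(x)\,d\tau\le\Gamma(b')\Pr[U]^a\int_{L^c}\varphi(x)^a\|\nabla_xf\|_{p,b'}\,d\mu(x).$$
By Hölder's inequality and lemmas 2.6 and 2.8, the last integral is at most
$$\big(C(1+r)e^{-\theta v/2}\big)^{1/p'}\cdot2\Delta^{-1/p}\|g\|_{p,b}.$$
Choose $v=C_1\log(e(1+r)/\Delta)$, with $C_1$ so large that this is at most $\frac12\|g\|_{p,b}$.

For this choice, $(1+\mu(L))^{d'}\le C((1+r)/\Delta)^C$. The power of $1+r$ is absorbed by the factor $\Pr[U]^{1-\psi/s-a}=e^{-cr}$. Applying eq. (3) to $f$ at rate $b'$, we conclude that
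$$\Gamma(b)\le C(b-b')^{-C}+\tfrac12\Gamma(b').$$
Iterate along the sequence $b_0+(s-b_0)/j$, $j\ge1$. Since $\Gamma$ is bounded, this gives $\Gamma(s)\le C\sum_j2^{-j}j^{2C}$, which does not depend on $m$. □

Put $q(x)\doteq\Pr[x\in h_1]$ and $Q_v\doteq\{q\ge e^{-v}\}$. We deduce that no function of the second query can locate the part of $h_1$ on which $q$ is small.

**Corollary 2.10.** *Suppose that $0\le w(x,\zeta)\le1$ and $\int w(x,\zeta)^2d\mu(x)\le C$ for every configuration $\zeta$. Then, for every profile $\rho$ and every $v\ge0$,*
$$\mathbb E\int_{h_1\setminus Q_v}w(x,T_{s,\rho})\,d\mu(x)\le Ce^{-cv}.$$

*Proof.* Apply lemma 2.9 with $U=\{x\in h_1\}$ and integrate over $x\notin Q_v$. By Hölder's inequality, the result is at most
$$C\Big(\int_{Q_v^c}q^{ap'}d\mu\Big)^{1/p'}\Big(\int\|w(x,\cdot)\|_{p,s}^p\,d\mu(x)\Big)^{1/p}.$$
The second factor is bounded because $w^p\le w^2$. Since $ap'>1$, lemma 2.6 bounds the first. □

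Let $R_0\doteq h_1\cap Q_{\lambda^2}$ if this set has mass at most $\lambda^3$, and let $R_0\doteq\varnothing$ otherwise. The second case is again negligible. For a set $R$, define
$$\mathcal E(R)\doteq(R_1\cap R_3)\cup\big(R\cap(R_0\cup R_3)\big).$$

**Lemma 2.11.** *Outside a negligible event, $\mu(\mathcal E_{\mathrm{Maj}})\le\mu(\mathcal E(R_2))+3$.*

*Proof.* Lemma 2.7 handles $h_1\cap h_3$ and $h_2\cap h_3$. For $h_1\cap h_2$, let $w(x,\zeta)$ be the probability that $x\in A(\zeta+N_0+N_2)$. By lemma 2.6, this function satisfies the hypothesis of corollary 2.10. Hence
$$\mathbb E\mu\big((h_1\setminus Q_{\lambda^2})\cap h_2\big)\le Ce^{-c\lambda^2}.$$
Integrating over $N_2$ and $\omega_2$ also gives $\mathbb E\mu(R_0\cap h_2\cap\{\varphi_2<e^{-\lambda^2}\})\le\lambda^3e^{-\lambda^2}$. By Markov's inequality, $\mu((h_1\cap h_2)\setminus(R_0\cap R_2))\le1$ outside a negligible event. □

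It remains to bound an exponential moment of $\mu(\mathcal E(R_2))$. We first replace $T$ by a configuration that carries little information about $S$. Take $Q\doteq Q_{\lambda^4}$, also in the definition of $\mathcal U$, and split $h_1$ into
$$V\doteq h_1\cap Q,\qquad O\doteq h_1\setminus Q.$$
Let $\widetilde B$ be obtained from $B_2$ by resampling its restriction to $O$ independently. Put $Z\doteq B_3|_V$ and $\widetilde T\doteq\widetilde B+Z$. Define $\widetilde h_2$ and $\widetilde R_2$ in the same way as $h_2$ and $R_2$, with $\widetilde T$ in place of $T$.

**Lemma 2.12.** $\mathbb Ee^{\beta\mu(\mathcal E(R_2))}\le\mathbb Ee^{\beta\mu(\mathcal E(\widetilde R_2))}+1$.

*Proof.* We use the expansion of overlap moments over test tuples from [Raw26, Lemma 2.1], for all orders at once. Define
$$\Xi(R)\doteq\big(\sqrt{\beta^j/j!}\;\mathbb 1_{R^j}\big)_{j\ge0}\in\bigoplus_{j\ge0}L^2(\mu^j),\qquad\text{so that}\qquad\langle\Xi(R),\Xi(R')\rangle=e^{\beta\mu(R\cap R')}.$$
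Put $W=R_1\cap R_3$ and $W'=(R_0\cup R_3)\setminus W$. Then $e^{\beta\mu(\mathcal E(R))}=e^{\beta\mu(W)}\langle\Xi(R),\Xi(W')\rangle$.

Let $f(T)$ be the average of $\Xi(R_2)$ over $N_0,N_2,\omega_2$. The sets $W$ and $W'$ do not depend on these variables, and their masses are at most $\lambda^3$ and $2\lambda^3$. So the two expectations differ by at most $e^{2\lambda^3}\mathbb E\|f(T)-f(\widetilde T)\|$.

Move from $T$ to $\widetilde T$ by deleting the points of $T|_O$ and inserting those of $\widetilde B|_O$, at independent uniform times in $[0,1]$. Given $S$, the configuration at time $\tau$ has the law of $T_{s,\rho_\tau}$, where $\rho_\tau=t(\mathbb 1_Q+(1-\tau)\mathbb 1_{Q^c})$. By the Mecke formula,
$$\mathbb E\|f(T)-f(\widetilde T)\|\le(2s+t)\int_0^1\mathbb E\int_O\|\nabla_xf(T_{s,\rho_\tau})\|\,d\mu(x)\,d\tau.$$
We have $\|\Xi(R_2)\|\le e^{\lambda^3/2}$. By lemma 2.8 with $\Pi=N_0$, corollary 2.10 applies to $w(x,\zeta)=\frac12e^{-\lambda^3/2}\|\nabla_xf(\zeta)\|$. The two expectations therefore differ by at most $Ce^{3\lambda^3-c\lambda^4}\le1$. □

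The modified second call learns about $B_1$ only through $Z$, which ranges over a short list of possibilities. We show that what it learns is confined to a set $F$ of polynomial mass. Errors inside $F$ are controlled by $\widetilde B$, and errors outside $F$ are controlled by $B_1$. The construction of $F$ is in the spirit of the deletion method [JR04].

**Proposition 2.13.** $\mathbb Ee^{\beta\mu(\mathcal E(\widetilde R_2))}\le\lambda^C$.

*Proof.* A class of VC dimension $d$ has an $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$ in $L^1$ of any probability measure [Hau95]. Together with lemma 2.6, this gives a family $\mathcal N$ of at most $e^{C\lambda^4}$ sets such that every $h\cap Q$, $h\in\mathcal H$, differs from some member of $\mathcal N$ by $\mu$-mass at most $1$. Put $D=(1+\lambda^9)^{d'}$ and $\ell=\lceil\lambda^5\rceil$.

*Construction of $F$.* A *message* is a pair $(F_1,\zeta)$, where $F_1\in\mathcal N$ has mass at most $\lambda^5+1$ and $\zeta$ is a finite configuration. Fix a message. Let $\Pi$ be a sample of rate $s$, and let $R$ be the core produced by the second call when $\Pi+\zeta$ takes the place of $T$.

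Take independent copies $(\Pi^{(i)},R^{(i)})$, $i\le\ell$, of this pair, independent of $B_1$. Set $F_{i+1}=F_i\cup R^{(i)}$, so that every $F_i$ has mass at most $\lambda^9$. Define
$$\Theta\doteq\mathbb E\Big[\prod_{i=1}^\ell\Psi_s(\Pi^{(i)},F_i)\,\Psi_s(B_1,R^{(i)}\setminus F_i)\ \Big|\ B_1\Big].$$
The sets $R^{(i)}\setminus F_i$ are disjoint, and $\Pi^{(i)}$ is independent of the earlier copies. Integrate first over $B_1$ and then over the copies in reverse order. Lemma 2.5 gives $\mathbb E\Theta\le D^{2\ell}$.

Call $B_1$ *exceptional* for the message if $\Theta\ge(2D^2)^\ell$. This has probability at most $2^{-\ell}$. If $B_1$ is not exceptional, then there is $F\supseteq F_1$ with $\mu(F)\le\lambda^9$ and
$$\mathbb E_{\Pi,R}\big[\Psi_s(\Pi,F)\,\Psi_s(B_1,R\setminus F)\big]\le2D^2.\tag{4}$$
Otherwise, integrating over the copies in reverse order would give $\Theta\ge(2D^2)^\ell$.

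When $\mu(V)\le\lambda^5$, the *actual message* consists of $Z$ and the first member of $\mathcal N$ within distance $1$ of $V$. Let $\mathcal G$ be the event that $\mu(V)\le\lambda^5$ and that $B_1$ is not exceptional for the actual message. This event is determined by $(S,Z)$.

The configuration $Z$ is a trace of $\mathcal H$ on $B_3|_Q$. The list of all such traces is independent of $B_1$ and has expected size at most $e^{C\lambda^4}$. A union bound over this list and $\mathcal N$, together with lemma 2.6, gives $\Pr[\mathcal G^c]\le e^{C\lambda^4-c\lambda^5}$. Since $\mu(\mathcal E(\widetilde R_2))\le2\lambda^3$ always, the event $\mathcal G^c$ contributes at most $1$ to the expectation.

*The bound on $\mathcal G$.* Fix $(S,Z)$ in $\mathcal G$, and fix $F$ satisfying eq. (4) for the actual message. Write $\mathcal E=\mathcal E(\widetilde R_2)$ and $R'=R_1\cup\widetilde R_2$. Since $R_0\subseteq V$,
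$$\mathcal E\subseteq\widetilde h_2\cup h_3,\qquad\mathcal E\setminus V\subseteq h_3\cap R'.$$
The set $\widetilde h_2$ avoids $\widetilde B$ and $Z$, while $h_3$ avoids $B_1$, $B_2$ and $B_3$. Splitting $\mathcal E$ along $V$ gives
$$e^{t\mu(\mathcal E)}\le\Psi_t(Z,V)\,\Psi_t(B_3,R'\setminus V).\tag{5}$$

Next, cover $\mathcal E$ by four parts.

* The part in $V\setminus F$ has mass at most $1$.
* The part in $O$ lies in $h_3\cap R'\cap O$.
* The part in $F\setminus O$ lies in $(\widetilde h_2\cup h_3)\setminus O$. This set belongs to $\mathcal U$, and it avoids $\widetilde B$ because $\widetilde B=B_2$ outside $O$.
* The remaining part is disjoint from $h_1\cup F$, so it lies in $h_3\cap(\widetilde R_2\setminus F)$.

Therefore
$$e^{s\mu(\mathcal E)}\le e\,\Psi_s(B_2,R'\cap O)\,\Psi_s(\widetilde B,F)\,\Psi_s(B_1,\widetilde R_2\setminus F).\tag{6}$$

Given $(S,Z)$, the three objects $B_3|_{V^c}$, $B_2|_O$ and $(\widetilde B,\widetilde R_2)$ are independent. The last of them determines $R'$ and has the law of $(\Pi,R)$ in eq. (4). Multiply eqs. (5) and (6). Integrate over the first two objects using lemma 2.5, and over the third using eq. (4). On $\mathcal G$ this gives
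$$\mathbb E\big[e^{\beta\mu(\mathcal E)}\mid S,Z\big]\le2eD^4\,\Psi_t(Z,V).$$
A final application of lemma 2.5, conditionally on $S$, bounds the whole expectation by $1+2eD^5\le\lambda^C$. □

Lemmas 2.11 and 2.12, proposition 2.13 and Markov's inequality now give
$$\Pr[\mu(\mathcal E_{\mathrm{Maj}})\ge\lambda]\le\lambda^Ce^{-\beta\lambda}+Ce^{-c\lambda^2}\le e^{-\gamma\lambda}$$
for all large $\lambda$. This proves theorem 1.3 for $k=3$, and with it theorem 1.1.
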